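\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{Average versus Worst-Case Social Media Auditing:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auditor of a social media platform can test the average effect of algorithmic filtering over $U$ heterogeneous users, or its effect on each user separately. The first task should need fewer observations per user. We determine how large the saving can be, over all ways of scoring the effect and all finite content alphabets. If an average can be tolerantly audited from $m$ samples per user, then any one user can be audited from $O(mU^{1/3})$ samples, with an arbitrarily small fixed loss in the thresholds. This is optimal up to a constant factor for $U\le m$. For every larger $U$ we find the optimal saving up to factors polylogarithmic in $m$. It grows along a staircase with infinitely many plateaus. The reduction applies to Markovian feeds and to feeds with arbitrary memory. Its main ingredient is a dimension-free inequality: if the mean of a statistic is bounded under every sampling law, then the linear and quadratic parts of its variance are polylogarithmic in its range. No such bound holds for the cubic part.
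\end{abstract}

\section{Introduction}

Social media platforms decide what each user sees through algorithmic filtering. Since the filter is proprietary, a regulator who wants to limit its influence has to work from the feeds it produces. Two statistical approaches have been proposed. The \emph{worst-case} approach of Cen and Shah \cite{CS21} protects the most affected user. The \emph{average} approach of Huleihel and Refael \cite{HR22} assigns each user a score, which measures how far that user's filtered feed is from a reference feed, and tests the mean score.

Averaging has an evident statistical appeal. A platform has very many users, but each of them can be watched only briefly before the filter changes. If all $U$ users were alike, pooling them would divide the observation time by $U$. Feeds are personalized, however, so each user brings a new unknown distribution. Also, there is no agreed score. The conclusion of \cite{HR22} calls for other notions of violation, for more general feed models, and for a better understanding of the two approaches. Behind all three lies one question: \emph{Whatever the regulation is, how much observation time can a large population replace?}

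We answer this question. The saving is never more than order $U^{1/3}$, and some regulations achieve it.

\subsection{Related Work}

Our starting point is \cite{HR22}, which builds on \cite{CS21,CMS23}. It formulates average auditing as a tolerant testing problem, and studies sample complexity upper bounds for one score, the largest total variation distance between corresponding rows of two Markov chains. Tolerant testing of one pair of distributions is treated in \cite{CJKL22}. Collections of distributions are tested in \cite{LRR13}, and the average of non-identical distributions in \cite{GPSV23}. Each of these works concerns particular properties.

The closest statistical results are on populations of coins \cite{TKV17,VKVK19}. With $m$ tosses of each of $U$ coins, averages of Lipschitz functions of the bias can be estimated to error of order $1/\sqrt{m\log U}$ over a wide range of parameters. This is a saving of $\log U$ over a single coin. Polyanskiy and Wu \cite{PW19}, extending \cite{DL91}, show by convex duality that population averages are optimally estimated by averaging a per-user statistic. Lemma~\ref{lem:dual} below is a testing version of their argument. Duality does not by itself compare different numbers of samples per user, and we know of no earlier sharp comparison for general scores.

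Several other ideas are borrowed. Replacing a distribution by a random one of small support, and extrapolating in the support size, is due to Zhandry \cite{Zha15}. Chailloux \cite{Cha19} used it to simulate quantum algorithms for symmetric functions at cubic cost, which was recently improved to quadratic \cite{HLYZ26}. Our upper bound at $U=\infty$ is the sampling analogue of Chailloux's, and we claim no novelty for that endpoint. Our lower bound uses the second moment method for spiked tensors \cite{MRZ15,PWB20}. For very large $U$ it also uses a classical counterpart of Ambainis' walk \cite{Amb07}, with the Chebyshev approximation of powers \cite{SV14}.

\subsection{Main Contributions}

\subsubsection{Conceptual Contributions}

\paragraph{A universal reduction.} Any tolerant average audit can be turned into an audit of a single user that takes $O(U^{1/3})$ times as many samples (Theorem~\ref{thm:upper}). A further factor of $\log U$ gives a worst-case audit (Corollary~\ref{cor:worst}). Nothing is assumed about the score, and the constants do not depend on the alphabet. Read in reverse, the reduction turns any lower bound for one user into a lower bound for populations.

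\paragraph{The value of a population.} For every $U$, the largest possible saving is
\begin{equation}\label{eq:Gamma}
\Gamma(m,U)\triangleq\min\{m,\log U\}\cdot\max_{j\in\{3,4,\dots\}}\big(\min\{U,m^{j-2}\}\big)^{1/j},
\end{equation}
up to factors polylogarithmic in $m$ alone. For $U\le m$ it is $\Theta(U^{1/3})$, with no logarithms (Corollary~\ref{cor:law}).

\subsubsection{Technical Contributions}

An average audit yields a per-user statistic of variance $O(U)$. Taking $G$ times as many samples divides the part of this variance that comes from $j$-wise interactions by $G^j$. Thus $G\approx U^{1/3}$ handles every $j\ge3$, and the difficulty lies in $j=1,2$. Tolerance forces the mean of the statistic to be bounded under \emph{every} law. We prove that this makes the first two parts polylogarithmic in $U$ (Theorem~\ref{thm:chaos}). The quadratic case is a dimension-free Markov-type inequality for the Hilbert--Schmidt norm of a Hessian on the positive orthant. Its proof builds a random perturbation of the law that is correlated with the Hessian, is hard to detect, and keeps all masses nonnegative.

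\subsection{Notations}

We write $[r]=\{1,\dots,r\}$, and $\Delta(\X)$ for the probability simplex on $\X$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\eta$ depends only on $\eta$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$, and $e_x$ is a coordinate vector. Products of vectors are coordinatewise. For $\mu\in\R_+^\Omega$ we put $|\mu|=\sum_x\mu_x$. For arrays indexed by $\Omega^j$ we put $\langle A,B\rangle_\mu=\sum_{x\in\Omega^j}\mu_{x_1}\cdots\mu_{x_j}A_x\overline{B_x}$ and $\|A\|_\mu^2=\langle A,A\rangle_\mu$.

\section{Framework: Setup and Goal}

\subsection{The setup}

Let $\X$ be a finite alphabet. The \emph{type} of a user is a tuple $P=(P^1,\dots,P^K)$ of distributions on $\X$, which we call sources. It lies in a set $\Theta$ that is dense in $\Delta(\X)^K$. By \emph{$m$ samples} from a user we mean $m$ independent draws from each source. Different users are sampled independently. A \emph{score} is any function $F:\Theta\to[0,1]$, known to the auditor. Two cases are of particular interest.

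\paragraph{Markovian feeds.} In \cite{HR22}, the filtered and reference feeds of a user each consist of $M$ independent trajectories of an irreducible chain on $\X$. The procedure there extracts the first $m$ successors of every state. These are $m$ samples from the $K=2|\X|$ rows of the two transition matrices. The filtering variability of \cite{HR22} is one possible score. So is any bounded measure of the change in beliefs or actions that is determined by the two chains.

\paragraph{Feeds with arbitrary memory.} Take $K=2$, and let a symbol be an entire trajectory. The two sources are then arbitrary laws of filtered and reference trajectories, and $m$ is the number of trajectories observed. Our bounds are unaffected by the size of this alphabet.

\subsection{Auditor's goal}

\begin{problem}[Average auditing]\label{prob}
Fix $\eps_1<\eps_2$. Given $m$ samples from each of $U$ users of unknown types $P_1,\dots,P_U\in\Theta$, output \texttt{YES} if $\frac1U\sum_uF(P_u)\le\eps_1$ and \texttt{NO} if $\frac1U\sum_uF(P_u)\ge\eps_2$, with probability at least $2/3$.
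\end{problem}

Let $m_U(F;\eps_1,\eps_2)$ be the least $m$ for which this is possible. The case $U=1$ is \emph{individual} auditing. In \emph{worst-case} auditing the average is replaced by $\max_uF(P_u)$. Our goal is to find how much larger than $m_U$ the quantity $m_1$ can be.

\subsection{Auxiliary definitions and lemmas}

Let $\Omega$ be finite. For $\mu\in\R_+^\Omega$, let $\Pi_\mu\in\mathbb N^\Omega$ have independent $\mathrm{Poisson}(\mu_x)$ coordinates. We also view it as a Poisson process of points. On bounded functions $g:\mathbb N^\Omega\to\mathbb C$, define $\nabla_xg(\omega)=g(\omega+e_x)-g(\omega)$. These operators commute, and have norm at most $2$ with respect to the supremum norm.

\begin{definition}[Admissible statistic]
The Poisson transform of $g$ is the entire function $f_g(\mu)=[\exp(\sum_x\mu_x\nabla_x)g](0)$. It equals $\E g(\Pi_\mu)$ when $\mu\in\R_+^\Omega$. For $W\ge e$, a real $g$ is \emph{$W$-admissible} if $|g|\le W$, and $|f_g|\le1$ on $\R_+^\Omega$.
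\end{definition}

Note that $\partial_xf_g=f_{\nabla_xg}$ and $f_g(\mu+ze_x)=f_{e^{z\nabla_x}g}(\mu)$. Let $D^jf$ be the array of $j$th partial derivatives. Parseval's identity for the Poisson chaos \cite{LP11} states that
\begin{equation}\label{eq:parseval}
\E|g(\Pi_\mu)|^2=\sum_{j\ge0}a_j(\mu),\qquad a_j(\mu)\triangleq\frac1{j!}\|D^jf_g(\mu)\|_\mu^2 .
\end{equation}
The terms with $j\ge1$ sum to the variance. We also use Mecke's formula, $\E\sum_{y\in\Pi_\mu}h(y,\Pi_\mu)=\sum_y\mu_y\E h(y,\Pi_\mu+e_y)$.

We will often \emph{round} a part $\lambda\le\mu$ of a measure into random atoms of sizes $\delta_x>0$. The Poisson generating function gives
\begin{equation}\label{eq:round}
\E f_g\big(\mu-\lambda+\delta\,\Pi_{\lambda/\delta}\big)=f_{Rg}(\mu),\qquad
R=\exp\Big(\sum_x\lambda_x\frac{e^{\delta_x\nabla_x}-1-\delta_x\nabla_x}{\delta_x}\Big).
\end{equation}
The operator $R$ is entire in $\delta$ and is the identity at $\delta=0$. For complex $\delta$ with all $|\delta_x|\le2$, its norm is at most $\exp(C\sum_x\lambda_x|\delta_x|)$. The following consequence of Markov's polynomial inequality lets us undo the rounding.

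\begin{lemma}[Extrapolation]\label{lem:ext}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\varphi$ be entire, with values in a finite-dimensional normed space, and let $\Lambda,B\ge1$. Suppose that $\|\varphi(z)\|\le e^\Lambda$ for $|z|\le2$, and $\|\varphi(t)\|\le B$ for $t\in[c_0\Lambda^{-2},1]$. Then $\|\varphi^{(i)}(t)\|\le CB\Lambda^{2i}$ for $t\in[0,1]$ and $i=0,1,2$.
\end{lemma}

\section{Main Results}

We first state the analytic inequality. We then give the reduction, and finally the matching lower bound.

\subsection{Building block: Statistics with a bounded mean}

\begin{theorem}[Variance decomposition]\label{thm:chaos}
Let $g$ be $W$-admissible and $L=\log W$. For every $\mu\in\R_+^\Omega$,
\[
a_1(\mu)\le CL^4,\qquad a_2(\mu)\le CL^{14}.
\]
If moreover $|\mu|\le N$, where $N\ge2$, then $a_j(\mu)\le CL^{14}\big(CN(L+j\log N)^2\big)^{j-2}$ for all $j\ge3$.
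\end{theorem}

By comparison, \eqref{eq:parseval} gives only $a_j\le W^2$. We have not optimized the powers of $L$.

\subsection{From average to worst-case auditing}

\begin{theorem}[Sample complexity]\label{thm:upper}
Let $F$ be any score, and let $m\ge2$, $U\ge3$ and $\eta\in(0,1)$. Put $\bar m=m+\log K$ and $N=K\bar m$. If $m_U(F;\eps_1,\eps_2)\le m$, then
\[
m_1(F;\eps_1-\eta,\eps_2+\eta)\le C_\eta\,\bar m\cdot\min\Big\{U^{1/3},\ N\min\{N,\log U\},\ \Gamma(N,U)\log^CN\Big\}.
\]
\end{theorem}

The first bound is achieved by Algorithm~\ref{alg}, with $m'=C_\eta\bar m$ and $G=C_\eta U^{1/3}$. Its statistic and threshold are constructed in the proof, and do not depend on the user.

\begin{algorithm}[t]
\KwIn{A statistic $g$ of configurations on $[K]\times\X$, a threshold $\theta$, parameters $m'$ and $G$, and samples from one user.}
Take an independent $\mathrm{Poisson}(Gm')$ number of samples from each source.\\
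Let $\hat g$ be the expectation of $g$ when each sample is kept independently with probability $1/G$.\\
{\bf Return} \texttt{YES} if $\hat g<\theta$, and \texttt{NO} otherwise.
\caption{Individual auditing procedure}\label{alg}
\end{algorithm}

Following \cite{HR22}, the \emph{$M$-joint-$k$-cover time} of a chain is the expected time, from the worst starting states, until $M$ independent trajectories have together visited every state $k$ times.

\begin{corollary}[Worst-case auditing]\label{cor:worst}
Under the assumptions of Theorem~\ref{thm:upper}, worst-case auditing with thresholds $\eps_1-\eta$, $\eps_2+\eta$ and error probability $\delta$ takes at most $C_\eta\bar mU^{1/3}\log(U/\delta)$ samples per user. For Markovian feeds, trajectories of length $C_\eta HU^{1/3}\log(U/\delta)$ suffice, where $H\ge1$ bounds the $M$-joint-$\lceil\bar m\rceil$-cover times of all $2U$ chains.
\end{corollary}

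\begin{remark}[Both assumptions are needed]
The slack $\eta$ cannot be removed. For a coin of bias $p$, take $F=\min\{1,p/\alpha\}$, $\eps_1=0$ and $\eps_2=1/2$. As $\alpha\to0$, $m_U=O(1/(\alpha U))$ and $m_1=\Omega(1/\alpha)$. The density of $\Theta$ cannot be removed either. If the only types are coins of biases $1/2$ and $1/2+\alpha$, with scores $0$ and $1$, pooling again saves a factor of order $U$.
\end{remark}

\subsection{The largest possible saving}

\begin{theorem}[Lower bound]\label{thm:lower}
For all sufficiently large $m$ and all $U\ge3$, there are a finite $\X$ and a continuous score $F$ on $\Delta(\X)$ such that $m_U(F;\frac25,\frac35)\le m$ and
\[
m_1(F;\tfrac13,\tfrac23)\ge c\,m\cdot\max\Big\{\min\{U,m\}^{1/3},\ \frac{\Gamma(m,U)}{\log^Cm}\Big\}.
\]
\end{theorem}

Let $\mathsf S(m,U)$ be the supremum of $m_1(F;\frac13,\frac23)/m$ over all finite alphabets and all scores with $K=1$ and $m_U(F;\frac25,\frac35)\le m$. Theorem~\ref{thm:upper} with $\eta=1/15$ and Theorem~\ref{thm:lower} immediately give the following.

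\begin{corollary}[Cube-root law]\label{cor:law}
Let $m$ be sufficiently large. For $3\le U\le m$,
\[
cU^{1/3}\le\mathsf S(m,U)\le CU^{1/3}.
\]
For every $U\ge3$, $\mathsf S(m,U)$ is within a factor $\log^Cm$ of $\Gamma(m,U)$.
\end{corollary}

The same holds for every fixed $K$, since a score may ignore all sources but one. For $U=m^a$ with $a$ fixed, $\mathsf S=m^{s(a)+o(1)}$, where $s(a)=\max_{j\ge3}\min\{a,j-2\}/j$:
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$a$&$(0,1]$&$[1,\frac43]$&$[\frac43,2]$&$[2,\frac52]$&$[\frac52,3]$&$\to\infty$\\
\midrule
$s(a)$&$a/3$&$1/3$&$a/4$&$1/2$&$a/5$&$\to1$\\
\bottomrule
\end{tabular}
\end{center}
Thus a population of polynomial size never brings the observation time down to the square root of what one user requires.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:chaos}}

Write $f=f_g$. Let $\xi$ be a bounded random vector in $\R^\Omega$, with an independent copy $\xi'$. Taylor's formula gives $\E f(\mu(1+z\xi))=\sum_j\frac{z^j}{j!}\langle D^jf(\mu),\E\xi^{\otimes j}\rangle_\mu$. Since $\|\E\xi^{\otimes j}\|_\mu^2=\E\langle\xi,\xi'\rangle_\mu^j$, Cauchy--Schwarz and \eqref{eq:parseval} give
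\begin{equation}\label{eq:growth}
|\E f(\mu(1+z\xi))|^2\le W^2\,\E\exp\big(|z|^2\langle\xi,\xi'\rangle_\mu\big),\qquad z\in\mathbb C.
\end{equation}

\subsubsection{Auxiliary Results}

\begin{lemma}\label{lem:first}
For all $\mu\in\R_+^\Omega$ and $x,y\in\Omega$,
\[
\|Df(\mu)\|_\mu\le CL^2,\qquad\|D\partial_yf(\mu)\|_\mu\le CL^4,\qquad|\partial_x\partial_yf(\mu)|\le CL^4 .
\]
\end{lemma}

\begin{proof}
Let $h\ge0$ and $\|h\|_\mu\le1$. The function $z\mapsto f(\mu(1+zh))$ is bounded by $1$ on $[0,1]$, and by $e^2W$ on $|z|\le2$, by \eqref{eq:growth}. Lemma~\ref{lem:ext} gives $|\langle Df(\mu),h\rangle_\mu|\le CL^2$. Splitting a general $h$ into positive and negative parts proves the first bound.

The same argument for $f(\mu+ze_y)$, which is bounded by $We^{2|z|}$, gives $|\partial_yf|\le C_1L^2$ on $\R_+^\Omega$, where we may take $C_1\ge2$. Hence $\nabla_yg/(C_1L^2)$ is $W$-admissible. Applying the two estimates just proved to this statistic gives the other two bounds.
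\end{proof}

This proves the bound on $a_1$. For $a_2$, we first test the Hessian against covariance matrices.

\begin{lemma}\label{lem:psd}
For every $\nu\in\R_+^\Omega$ and every real positive semidefinite $\Sigma$,
\[
|\langle D^2f(\nu),\Sigma\rangle_\nu|\le CL^5\big(\max_x\Sigma_{xx}+\|\Sigma\|_\nu\big).
\]
\end{lemma}

\begin{proof}
We use three standard facts about independent standard Gaussian vectors $\gamma,\gamma'$ and Lipschitz functions $\Phi,\Psi$ \cite{Pis86,BGH01}:
\begin{align}
&\PP\big(\Phi(\gamma)>\E\Phi(\gamma)+t\,\mathrm{Lip}(\Phi)\big)\le e^{-t^2/2},\label{eq:G1}\\
&\E e^{s(\Phi(\gamma)-\E\Phi(\gamma))}\le\E e^{\pi^2s^2\|\grad\Phi(\gamma)\|^2/8},\label{eq:G2}\\
&\mathrm{Cov}(\Phi(\gamma),\Psi(\gamma))=\textstyle\int_0^1\E\big\langle\grad\Phi(\gamma),\grad\Psi(u\gamma+\sqrt{1-u^2}\gamma')\big\rangle\,du.\label{eq:G3}
\end{align}
By scaling, assume that $\max_x\Sigma_{xx}\le1$ and $\|\Sigma\|_\nu\le1$. Write $\Sigma=SS^\top$ and $Z=S\gamma$. Note that $\|\diag(\nu)^{1/2}S\|_{\rm op}^2\le\|\Sigma\|_\nu\le1$. Let $\beta=2\sqrt L$, and let $\xi_x$ be $Z_x$ clipped to $[-\beta,\beta]$. Define $\xi'$ from $\gamma'$ in the same way.

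The vector $\xi$ is centered. By \eqref{eq:G3}, its covariance is $\tilde\Sigma_{xy}=\theta_{xy}\Sigma_{xy}$, where $\theta_{xy}$ is an average of probabilities that two centered Gaussians of variance at most $1$ both lie in $[-\beta,\beta]$. Hence $1-2W^{-2}\le\theta_{xy}\le1$. Since $\|D^2f(\nu)\|_\nu\le\sqrt2W$ by \eqref{eq:parseval}, replacing $\Sigma$ by $\tilde\Sigma$ changes the quantity to be bounded by at most $2$.

Given $\gamma'$, the variable $\Phi=\langle\xi,\xi'\rangle_\nu$ is a centered function of $\gamma$. Its gradient has norm
\[
J=\big\|S^\top\diag(\nu)\diag(\mathbf 1_{|Z_x|<\beta})\,\xi'\big\|.
\]
Given $\gamma$, $J$ is a $1$-Lipschitz function of $\gamma'$, and $\E[J^2\mid\gamma]\le\sum_{x,y}\nu_x\nu_y|\Sigma_{xy}\tilde\Sigma_{xy}|\le1$. So $\E e^{J^2/8}\le C$ by \eqref{eq:G1}. By \eqref{eq:G2}, $\E e^{s\Phi}\le C$ for $0\le s\le1/4$.

Now let $\varphi(z)=\E f(\nu(1+z\xi/(2\beta)))$. By \eqref{eq:growth}, $|\varphi|\le CW$ on $|z|\le2$. On $[0,1]$ the argument of $f$ is nonnegative, so $|\varphi|\le1$. Lemma~\ref{lem:ext} gives $|\langle D^2f(\nu),\tilde\Sigma\rangle_\nu|=4\beta^2|\varphi''(0)|\le CL^5$.
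\end{proof}

\subsubsection{The quadratic part}

The Hessian is a difference of two positive semidefinite matrices, but their diagonals may be too large for Lemma~\ref{lem:psd}. We repair this by rounding each coordinate at a scale set by its own column of the Hessian.

\paragraph{Step 1: Rounding.} Let $h=\|D^2f(\mu)\|_\mu$. We must show that $h\le CL^7$, so we may assume that $h$ exceeds the bounds $CL^4$ of Lemma~\ref{lem:first}. Put $A=D^2f(\mu)/h$ and $\rho_y=\sum_x\mu_xA_{xy}^2$. Then
\[
|A_{xy}|\le1,\qquad\rho_y\le1,\qquad\textstyle\sum_y\mu_y\rho_y=1 .
\]
From now on $x$ and $y$ range over $\Omega_+=\{y:\mu_y\rho_y>0\}$, which carries all of $\|A\|_\mu$. Let $\tilde A_{xy}=A_{xy}\mathbf 1\{\rho_x\le\rho_y\}$. By the symmetry of $A$, $\langle D^2f(\mu),\tilde A\rangle_\mu\ge h/2$.

Let $\lambda=\frac12\mu\mathbf 1_{\Omega_+}$. For $t\in(0,1]$, let $y_1,y_2,\dots$ be the points of a Poisson process of intensity $\lambda_y/(t\rho_y)$, and put $\delta_k=t\rho_{y_k}$. Define
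\[
\nu=\mu-\lambda+\sum_k\delta_ke_{y_k},\qquad
X=\sum_{x,k}\lambda_x\delta_k\tilde A_{xy_k}\,\partial_x\partial_{y_k}f(\nu),\qquad\varphi(t)=\E X .
\]

\paragraph{Step 2: Complex $t$.} By Mecke's formula and \eqref{eq:round},
\[
\varphi(t)=\sum_{x,y}\lambda_x\lambda_y\tilde A_{xy}\,f_{\nabla_x\nabla_ye^{t\rho_y\nabla_y}R_tg}(\mu),
\]
where $R_t$ is the rounding operator with sizes $t\rho_y$. So $\varphi$ extends to an entire function, and $\varphi(0)\ge h/8$.

Let $|t|\le2$. Then $R_t$ has norm at most $C$, because $\sum_y\lambda_y\rho_y\le1$. Write $e^{t\rho_y\nabla_y}=1+\rho_yE_y$, where $E_y$ has norm at most $C$, and put $g_y=\nabla_yE_yR_tg$. Cauchy--Schwarz and \eqref{eq:parseval} give
\begin{equation}\label{eq:complex}
|\varphi(t)|\le\|D^2f_{R_tg}(\mu)\|_\mu+\sum_y\mu_y\rho_y\sqrt{\rho_y}\,\|Df_{g_y}(\mu)\|_\mu\le CW .
\end{equation}

\paragraph{Step 3: Heavy rows.} Now let $t\in(0,1]$, and put $S_x=\sum_k\tilde A_{xy_k}^2$. Since $\tilde A_{xy}=0$ unless $\rho_y\ge\rho_x$,
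\[
\E S_x=\sum_y\frac{\mu_y\tilde A_{xy}^2}{2t\rho_y}\le\frac1{2t}.
\]
The summands of $S_x$ lie in $[0,1]$, so $\E e^{S_x}\le e^{(e-1)\E S_x}\le e^{1/t}$. Call $x$ \emph{heavy} if $S_x>1+1/t+2L$, and \emph{light} otherwise. Adding a point increases $S_x$ by at most $1$, so Mecke's formula gives
\[
\E\sum_{x\text{ heavy}}\sum_k\lambda_x\delta_k\tilde A_{xy_k}^2\le\sum_{x,y}\lambda_x\lambda_y\tilde A_{xy}^2\,\PP(S_x>1/t+2L)\le W^{-2}.
\]
Both $\lambda$ and $\sum_k\delta_ke_{y_k}$ are at most $\nu$, and $\|D^2f(\nu)\|_\nu\le\sqrt2W$. By Cauchy--Schwarz, heavy rows contribute at most $\sqrt2$ to $\E|X|$. Let $X'$ be the part of $X$ that comes from light rows.

\paragraph{Step 4: Light rows.} Define the matrices
\[
B_{xk}=\sqrt{\lambda_x\delta_k}\,\tilde A_{xy_k}\mathbf 1\{x\text{ light}\},\quad
Y=\big(B^\top B+\diag(\delta_k^2)\big)^{1/2},\quad
Z^\pm=\begin{pmatrix}BY^{-1}B^\top&\pm B\\\pm B^\top&Y\end{pmatrix}.
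\]
Both $Z^+$ and $Z^-$ are positive semidefinite. The square root is operator monotone, so $Y\succeq\diag(\delta_k)$. Also $Y_{kk}^2\le(Y^2)_{kk}\le\delta_k\rho_{y_k}+\delta_k^2$. Therefore
\begin{equation}\label{eq:diag}
\frac{(BY^{-1}B^\top)_{xx}}{\lambda_x}\le S_x\mathbf 1\{x\text{ light}\}\le1+\frac1t+2L,\qquad\frac{Y_{kk}}{\delta_k}\le1+\frac1t .
\end{equation}
Since $\|BY^{-1}\|_{\rm op}\le1$, we have $\|Z^\pm\|_{\rm F}^2\le4\|B\|_{\rm F}^2+\sum_k\delta_k^2$. Here $\E\|B\|_{\rm F}^2\le1/4$ and $\E\sum_k\delta_k^2=t/2$, so $\E\|Z^\pm\|_{\rm F}^2\le2$.

Condition on the points, and treat each index $k$ as a new letter that $g$ reads as $y_k$. This gives a $W$-admissible statistic on $\Omega\sqcup\{k\}$. Give the letters the weights $w_x=\mu_x-\lambda_x$ and $w_k=\delta_k$, and note that $w_x=\lambda_x$ on $\Omega_+$. Apply Lemma~\ref{lem:psd} at $w$ to $\Sigma^\pm_{ab}=Z^\pm_{ab}/\sqrt{w_aw_b}$, padded with zeros on $\Omega\setminus\Omega_+$. Their diagonals are bounded by \eqref{eq:diag}, and $\|\Sigma^\pm\|_w=\|Z^\pm\|_{\rm F}$. Their pairings with the Hessian differ by exactly $4X'$. Hence
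\[
|X'|\le CL^5\big(L+1/t+\|Z^+\|_{\rm F}\big).
\]
Taking expectations and adding the heavy rows, $|\varphi(t)|\le CL^5(L+1/t)$. By \eqref{eq:complex}, Lemma~\ref{lem:ext} applies with $\Lambda=CL$ and the bound $CL^7$ on the real interval. It gives $h\le8\varphi(0)\le CL^7$, and so $a_2\le CL^{14}$.

\subsubsection{The higher parts}

Let $j=k+2$, $0<\delta\le1/N$ and $\Pi=\Pi_{\mu/\delta}$. Apply the bound on $a_2$ at the random measure $\delta\Pi$, keep only pairs of distinct points, and use Mecke's formula twice:
\begin{equation}\label{eq:mecke2}
\sum_{x,y}\mu_x\mu_y\,\E\big[\partial_x\partial_yf(\delta(\Pi+e_x+e_y))\big]^2\le CL^{14}.
\end{equation}
Let $R_\delta$ be the operator in \eqref{eq:round} with $\lambda=\mu$ and all sizes equal to $\delta$. Let $H_\delta(x,y,z_1,\dots,z_k)$ be the Poisson transform, at $\mu$, of
\[
\nabla_x\nabla_y\,e^{\delta(\nabla_x+\nabla_y)}\prod_{i=1}^k\frac{e^{\delta\nabla_{z_i}}-1}{\delta}\,R_\delta\,g .
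\]
For fixed $x,y$, the bracket in \eqref{eq:mecke2} is a bounded function of $\Pi$, whose expected $k$th differences are $\delta^kH_\delta(x,y,\cdot)$. The $k$th term of \eqref{eq:parseval}, at intensity $\mu/\delta$, therefore gives
\[
\frac{\delta^k}{k!}\|H_\delta\|_\mu^2\le CL^{14}.
\]
The array $H_\delta$ is entire in $\delta$, and $H_0=D^jf(\mu)$. For complex $|\delta|\le2/N$ its entries are at most $C^jW$. So $\|H_\delta\|_\mu\le e^\Lambda$ there, with $\Lambda=C(L+j\log N)$. Lemma~\ref{lem:ext}, applied to $t\mapsto H_{t/N}$, gives $\|D^jf(\mu)\|_\mu^2\le CL^{14}k!\,(N\Lambda^2/c_0)^k$. This proves Theorem~\ref{thm:chaos}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $U<100/\eta^2$, split $Um$ samples from one user into $U$ groups and run the average audit on them. So assume that $U\ge100/\eta^2$. Call a type \emph{good} if $F\le\eps_1-\eta$ and \emph{bad} if $F\ge\eps_2+\eta$. We may assume that both kinds exist.

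\begin{lemma}\label{lem:dual}
There is a statistic $g_0$ of $m$ samples with $|g_0|\le W\triangleq\min\{C_\eta U,(2e)^{Km}\}$, whose mean $p(P)=\E_Pg_0$ satisfies
\[
\inf_{\rm bad}p-\sup_{\rm good}p\ge\eta/16,
\]
and such that $|p(P)|\le1$ and $\E_Pg_0^2\le C_\eta U$ for all $P\in\Delta(\X)^K$.
\end{lemma}

\begin{proof}
Let $\mathcal M_0$, $\mathcal M_1$ and $\mathcal M$ be the closed convex hulls of the laws of $m$ samples from good, bad and arbitrary types. By density, $\mathcal M$ contains this law for every $P\in\Delta(\X)^K$. Put $\tau=\eta/4$. For $M_i\in\mathcal M_i$ and $M_0',M_1',M''\in\mathcal M$, let
\[
A_i=(1-2\tau)M_i+\tau M_i'+\tau M'',\qquad i=0,1.
\]
If these five laws are finite mixtures, then $A_0$ and $A_1$ describe a random user of mean score at most $\eps_1-\eta/2$ and at least $\eps_2+\eta/2$, respectively. By Chebyshev's inequality, $U$ independent such users satisfy the corresponding promise of Problem~\ref{prob} with probability at least $0.99$. Hence $\mathrm{TV}(A_0^{\otimes U},A_1^{\otimes U})\ge1/4$, and by continuity this holds for all choices of the five laws. Since $4\,\mathrm{TV}^2\le(1+\chi^2(A_1\|A_0))^U-1$, we get $\chi^2(A_1\|A_0)\ge1/(5U)$. As $A_0\ge\tau M''$,
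\[
\sup_\phi\big\{2\E_{A_1}\phi-2\E_{A_0}\phi-\E_{M''}\phi^2\big\}=\sum\frac{(A_1-A_0)^2}{M''}\ge\frac{\tau}{5U}.
\]
The expression in braces is concave in $\phi$. It is affine in the five laws, which range over a compact convex set. By the minimax theorem, a single $\phi$ makes it at least $\kappa=\tau/(10U)$ for all of them.

Let $d=\inf_{\rm bad}\E_P\phi-\sup_{\rm good}\E_P\phi$, $s=\max_P\E_P\phi-\min_P\E_P\phi$ and $V=\max_P\E_P\phi^2$. The least favorable choice of the five laws gives
\[
2(1-2\tau)d-2\tau s\ge V+\kappa\ge2\sqrt{V\kappa}.
\]
Thus $d>0$ and $s\ge d\ge\max\{\tau s,\sqrt{V\kappa}\}$. The statistic $(\phi-\min_P\E_P\phi)/s$ has means in $[0,1]$, gap at least $\tau$, and second moments at most $V'=1+1/\kappa$. Clip it at $\pm4V'/\tau$, which moves each mean by at most $\tau/4$. Then halve it, and symmetrize it within each source. The result $g_0$ has all the stated properties, except possibly the bound $(2e)^{Km}$.

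For that bound, extend $p$ to be homogeneous of degree $m$ in each source. When $K=1$, polarization gives
\[
g_0(x_1,\dots,x_m)=\frac1{m!}\sum_{S\subseteq[m]}(-1)^{m-|S|}\,p\Big(\sum_{i\in S}e_{x_i}\Big),
\]
so $|g_0|\le2^mm^m/m!\le(2e)^m$. In general, polarize in each source.
\end{proof}

\paragraph{Poissonization.} Let $\Omega=[K]\times\X$. Put $g(\omega)=0$ if some source has fewer than $m$ points in $\omega$. Otherwise, let $g(\omega)$ be the average of $g_0$ over all choices of $m$ points from each source. Write $\mu^k$ for the part of $\mu$ on source $k$. Then
\[
f(\mu)\triangleq f_g(\mu)=p\Big(\frac{\mu^1}{|\mu^1|},\dots,\frac{\mu^K}{|\mu^K|}\Big)\prod_{k}\PP\big(\mathrm{Poisson}(|\mu^k|)\ge m\big),
\]
with value $0$ if some $\mu^k$ vanishes. So $g$ is $W$-admissible, with $L=\log W\le C_\eta\min\{N,\log U\}$. By Jensen's inequality, $\sum_ja_j\le\min\{C_\eta U,W^2\}$.

For a user of type $P$, take $\mu=m'P$ with $m'=C(m+\log(K/\eta))$. Then $|\mu|=Km'\le C_\eta N$, and $|f(\mu)-p(P)|\le\eta/100$ by the Poisson tail bound. It therefore suffices to estimate $f(\mu)$ within $\eta/100$ with probability $0.9$, and compare the estimate with the midpoint $\theta$ of the gap in Lemma~\ref{lem:dual}. Poisson sample sizes of mean at least $m'$ can be simulated from twice that many samples, for all sources, except with probability $0.01$.

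\paragraph{The first bound.} The statistic $\hat g$ of Algorithm~\ref{alg} has Poisson transform $f(\cdot/G)$. By \eqref{eq:parseval},
\[
\E\hat g(\Pi_{G\mu})=f(\mu),\qquad\mathrm{Var}\,\hat g(\Pi_{G\mu})=\sum_{j\ge1}a_j(\mu)G^{-j}.
\]
So if $\alpha\ge1$ bounds $a_j(\mu)^{1/j}$ for all $j\ge1$ and all $P$, then $G=C\eta^{-2}\alpha$ suffices, by Chebyshev's inequality. Theorem~\ref{thm:chaos} gives $a_1,a_2^{1/2}\le CL^7\le C_\eta U^{1/3}$. For $j\ge3$ we have $a_j^{1/j}\le(C_\eta U)^{1/3}$. This proves the first bound.

\paragraph{The second bound.} Let $\delta_*=\min\{1,L/|\mu|\}$, and let $\varphi(t)=\E f(\delta\,\Pi_{\mu/\delta})$ with $\delta=t\delta_*$. By \eqref{eq:round}, $\varphi$ is entire, $\varphi(0)=f(\mu)$, and $|\varphi|\le e^{CL}$ on $|t|\le2$. Also $|\varphi|\le1$ on $[0,1]$. Lemma~\ref{lem:ext} gives $|\varphi(t)-f(\mu)|\le CL^2t$. For $t=c\eta/L^2$, the statistic $f(\delta\,\Pi_{\mu/\delta})$ thus lies in $[-1,1]$ and has bias at most $\eta/200$. Averaging $C\eta^{-2}$ independent copies takes $C\eta^{-2}m'/\delta\le C_\eta\bar mNL$ samples.

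\paragraph{The third bound.} Suppose that $\log U\le\log^2N$, so that $L\le C_\eta\log^2N$. For $j\ge L$ we have $a_j^{1/j}\le W^{2/j}\le e^2$. For $3\le j<L$, Theorem~\ref{thm:chaos} and $a_j\le C_\eta U$ give
\[
a_j^{1/j}\le C_\eta\min\{U,N^{j-2}\}^{1/j}\log^CN .
\]
The terms $j=1,2$ are at most $C_\eta\log^CN$. So we may take $\alpha=C_\eta\Gamma(N,U)\log^CN$.

If instead $\log U>\log^2N$, take $j=\lceil\log N\rceil+2$ in \eqref{eq:Gamma}. Then $U\ge N^{j-3}$, so $\Gamma(N,U)\ge e^{-3}N\min\{N,\log U\}$. The second bound then implies the third.\qed

\subsection{Proof of Corollary~\ref{cor:worst}}

For each user, take the majority of $C\log(U/\delta)$ independent individual audits. Output \texttt{NO} if some user is rejected. A union bound proves the first claim.

For the second, generate the trajectories by giving each state an independent i.i.d.\ list of successors, read in order as the state is visited. We need the first $n\lceil\bar m\rceil$ entries of each list, where $n=\lceil C_\eta U^{1/3}\log(U/\delta)\rceil$. Whatever the past, a window of $\lceil2H\rceil+1$ steps reveals $\lceil\bar m\rceil$ new entries of every list with probability at least $1/2$. So $4n$ windows suffice, except with probability $e^{-n/4}$. Take a union bound over the $2U$ chains.\qed

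\subsection{Proof of Theorem~\ref{thm:lower}}

The score will be a random polynomial of degree $j$, multiplied by a gate that switches it off wherever it could be large.

\subsubsection{Auxiliary Results}

For $\sigma\in\{\pm1\}^r$, let $P_\sigma$ be the uniform law on $\{(i,\sigma_i):i\in[r]\}$. For any law $P$ on $[r]\times\{\pm1\}$, put
\[
w_i=P(i,1)+P(i,-1),\qquad v_i=P(i,1)-P(i,-1),\qquad Q=r\|w\|^2\in[1,r].
\]
We regard $T\in\{\pm1\}^{[r]^j}$ as a $j$-linear form, and set $q(P)=r^{(j-1)/2}\,T(v,\dots,v)$.

\begin{lemma}\label{lem:tensor}
There is an absolute constant $r_0$ such that, for all $r\ge r_0$ and $j\ge3$, some $T$ has the following properties.
\begin{enumerate}
\item[(a)] $|q(P_\sigma)|\le1.2$ for all $\sigma$.
\item[(b)] $|T(u_1,\dots,u_j)|\le4j\sqrt r\prod_i\|u_i\|$ for all $u_1,\dots,u_j\in\R^r$.
\item[(c)] No test using $n\le cr^{1-1/j}$ samples from $P_\sigma$ distinguishes $q(P_\sigma)\ge0.55$ from $q(P_\sigma)\le-0.55$ with probability at least $0.6$ for all such $\sigma$.
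\end{enumerate}
\end{lemma}

\begin{proof}
First let $T$ be uniform. By Hoeffding's inequality, (a) fails with probability at most $2^{r+1}e^{-0.72r}$. For (b), take a $\frac1{2j}$-net of the unit sphere of size at most $(5j)^r$. The norm of $T$ is at most twice its maximum over $j$-tuples from the net. That maximum exceeds $2j\sqrt r$ with probability at most $2(5j)^{jr}e^{-2j^2r}$. So (a) and (b) hold with probability at least $0.99$.

Next consider a planted model with a label $y\in\{\pm1\}$. Draw $\sigma$ uniformly. Given $\sigma$, draw the entries of $T$ independently, with means $y\kappa\sigma_{i_1}\cdots\sigma_{i_j}$, where $\kappa=0.6\,r^{(1-j)/2}$. Independently draw $n$ samples from $P_\sigma$. Then $q(P_\sigma)$ has mean $0.6y$ and variance at most $1/r$. Hence $yq(P_\sigma)\ge0.55$ with probability at least $0.99$.

Given the samples, $\sigma$ is fixed on at most $n$ coordinates and uniform on the rest. Let $\sigma,\sigma'$ be independent draws from this posterior, and let $R=\langle\sigma,\sigma'\rangle/r$. The $\chi^2$-divergence of the conditional law of $T$ from the uniform law satisfies
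\[
1+\chi^2=\E\prod_{i\in[r]^j}\Big(1+\kappa^2\prod_{l\le j}\sigma_{i_l}\sigma'_{i_l}\Big)\le\E\exp(0.36\,r|R|^j).
\]
Here $|R|\le\min\{1,n/r+X\}$, where $X\ge0$ and $\PP(\sqrt rX>t)\le2e^{-t^2/2}$. If $X\le10n/r$, then $r|R|^j\le(11c)^j$. Otherwise $|R|\le1.1X$, and
\[
0.36\,r|R|^j\le0.44\,rX^2\min\{1,1.1X\}.
\]
Since $0.44<1/2$, the tail bound and dominated convergence show that the exponential of the right side has mean $1+o(1)$ as $r\to\infty$, uniformly in $j$ and in the samples.

Thus, for small $c$ and large $r_0$, the joint law of $T$ and the samples is within total variation $0.01$ of the law in which $T$ is uniform and independent of the samples. It follows that a uniform $y$ cannot be guessed with probability above $0.51$. It also follows that (a) and (b) hold with probability at least $0.98$ in the planted model. If every $T$ satisfying (a) and (b) admitted a test as in (c), we could guess $y$ with probability at least $0.97\cdot0.6>0.51$, a contradiction.
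\end{proof}

Fix such a $T$, and let $\eps=c_1j^{-4}$ for a small absolute constant $c_1$. Call $P$ \emph{regular} if $r\|w\|^2\le1+\eps$ and $r\|P\|^2\ge1-\eps$. Both quantities equal $1$ for $P_\sigma$.

\begin{lemma}\label{lem:q}
We have $|q(P)|\le4jQ^{j/2}$ for all $P$, and $|q(P)|\le1.25$ for regular $P$. There is an unbiased estimator $\hat q$ of $q(P)$, from $j\lceil\sqrt r\rceil$ samples, with $\E_P\hat q^2\le Q^j(C\sqrt r)^{j-2}$.
\end{lemma}

\begin{proof}
The first bound follows from (b) and $\|v\|\le\|w\|$. For regular $P$, we have $\sum_i(w_i-1/r)^2\le\eps/r$ and
\[
\sum_i(w_i-|v_i|)^2\le\|w\|^2-\|v\|^2=2(\|w\|^2-\|P\|^2)\le4\eps/r .
\]
So $\|v-\sigma/r\|\le3\sqrt{\eps/r}$, where $\sigma$ is a vector of signs of $v$. Changing one argument of $T$ at a time, (a) and (b) give $|q(P)|\le1.2+12j^2\sqrt\eps(1+\eps)^{j/2}\le1.25$.

Let $\hat v_1,\dots,\hat v_j$ be independent empirical versions of $v$, each from $\lceil\sqrt r\rceil$ samples. Put $\hat q=r^{(j-1)/2}T(\hat v_1,\dots,\hat v_j)$. Since $\E\hat v_l\hat v_l^\top\preceq vv^\top+r^{-1/2}\diag(w)$,
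\[
\E\hat q^2\le\sum_{S\subseteq[j]}r^{j-1-|S|/2}\,\E T_S^2 .
\]
Here $T_S$ is $T$ evaluated at independent vectors $e_i$, $i\sim w$, in the arguments in $S$, and at $v$ in the others. There are three cases.
\begin{itemize}
\item If $|S|=j$, then $T_S^2=1$.
\item If $|S|=j-1$, condition on all random arguments but one. What remains is a matrix of operator norm at most $4j\sqrt r$, applied to $v$. So $\E T_S^2\le(\max_iw_i)\,16j^2r\|v\|^2\le16j^2Q^{3/2}r^{-1/2}$.
\item If $|S|\le j-2$, then (b) gives $T_S^2\le16j^2r(Q/r)^{j-|S|}$.
\end{itemize}
Each of the $2^j$ terms is therefore at most $16j^2Q^jr^{(j-2)/2}$.
\end{proof}

\begin{lemma}\label{lem:dilute}
Let $\phi$ be a statistic of $m_0\le m$ samples. Suppose that $|\E_P\phi|\le1.3$ and $\E_P\phi^2\le U/50$ for all $P$, and that $\E_{P_\sigma}\phi=\theta_\sigma q(P_\sigma)$ with $\theta_\sigma\ge0.9$ for all $\sigma$. Then some continuous score has $m_U(F;\frac25,\frac35)\le m$ and $m_1(F;\frac13,\frac23)\ge c\,(m/m_0)\,r^{1-1/j}$.
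\end{lemma}

\begin{proof}
Add a blank symbol to the alphabet. Given $m$ samples, let $\phi'$ be $\phi$ applied to the first $m_0$ non-blank ones, or $0$ if there are fewer. Its first two moments obey the same bounds as those of $\phi$. Define $F(P)=\frac12+\E_P\phi'/2.6\in[0,1]$. The average of $\frac12+\phi'/2.6$ over the users is unbiased for the average score, with variance at most $1/338$. By Chebyshev's inequality, comparing it with $1/2$ solves the average audit.

Now let a sample come from $P_\sigma$ with probability $\lambda=\min\{1,200m_0/m\}$, and be blank otherwise. At least $m_0$ of $m$ samples are non-blank with probability at least $0.99$. If $|q(P_\sigma)|\ge0.55$, then $F-\frac12$ has the sign of $q(P_\sigma)$, and magnitude at least $0.99\cdot0.9\cdot0.55/2.6>1/6$. An individual audit with $n$ samples sees at most $100n\lambda$ non-blank ones, except with probability $0.01$. By (c), $100n\lambda\ge cr^{1-1/j}$.
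\end{proof}

For very large $U$ we need a gate that uses fewer than $\sqrt r$ samples. It will take large values of both signs, which the population averages out.

\begin{lemma}[Signed collision test]\label{lem:gate}
Let $\eps,\gamma\in(0,\frac12)$ and $\ell=2\eps^{-1}\log(1/\gamma)$. Let $\theta>0$ and an integer $b\ge2$ satisfy $b^3\theta\le c\eps^2$. There is a statistic of at most $\ell^C(b\theta)^{-1/2}$ samples, bounded in absolute value by $\exp(b\ell^C)$, whose mean lies in $[-\gamma,1+\gamma]$ for every law $P$. The mean is at least $1-\gamma$ if $\|P\|^2\le\theta$, and at most $\gamma$ if $\|P\|^2\ge(1+\eps)\theta$.
\end{lemma}

\begin{proof}
Let $s=\lfloor c_2\eps(b^3\theta)^{-1/2}\rfloor\ge1$, for a small constant $c_2$. Keep a window of $b$ blocks of $s$ samples each. At each step, replace a uniformly chosen block by fresh samples. Let $I_t$ indicate that the window contains no repeated symbol at any of the times $0,\dots,t$. Put $\alpha=1-\E I_{b^2}$.

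We first show that $\alpha$ separates the two cases. The number of pairs of samples that share the window by time $b^2$ is
\[
E=\binom{bs}2+b^2\Big(\binom s2+(b-1)s^2\Big)\in[b^3s^2/2,\ 2b^3s^2].
\]
The number $Z$ of these pairs with equal symbols has mean $z=E\|P\|^2$. Let $d_i$ be the number of these pairs that contain sample $i$. The lifetime of a block is at most geometric with mean $b$, so $\E\sum_id_i^2\le Cb^2s(bs)^2\le CE^{3/2}$. Since $\sum_xP(x)^3\le\|P\|^3$, we get $\E Z^2\le z+z^2+Cz^{3/2}$. The first and second moment methods give
\[
\frac z{1+z+C\sqrt z}\le\alpha\le z,
\]
and the left side increases with $z$. Put $z_*=E\theta\in[c_2^2\eps^2/8,\,2c_2^2\eps^2]$. For small $c_2$, we have $\alpha\le z_*$ in the first case and $\alpha\ge(1+\eps/2)z_*$ in the second.

Next we estimate $\alpha$ from far fewer than $b^2$ steps. The transition operator $\mathcal K$ of the window is an average of orthogonal projections on $L^2(P^{\otimes bs})$. If $J$ is the indicator of having no repeated symbol, then $\E I_t=\langle J,(J\mathcal KJ)^tJ\rangle$. By the spectral theorem, $\E I_t=\int_0^1x^t\,d\varrho(x)$ for a positive measure $\varrho$ of mass at most $1$.

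We have $x^{b^2}=\E\,\mathsf T_{|Y|}(x)$, where $\mathsf T_i$ is the $i$th Chebyshev polynomial and $Y$ is a sum of $b^2$ independent signs \cite{SV14}. Discard the event $|Y|>d\triangleq\lceil b\sqrt{2\log(2/\gamma')}\rceil$, where $\gamma'$ is chosen below. This leaves a polynomial $\sum_{t\le d}c_tx^t$ within $\gamma'$ of $x^{b^2}$ on $[0,1]$, with $\sum_t|c_t|\le3^d$. So $\hat\alpha=1-\sum_{t\le d}c_tI_t$ uses $(b+d)s$ samples, and $|\E\hat\alpha-\alpha|\le\gamma'$.

Finally, take $k=\lceil C(\eps z_*)^{-2}\log(2/\gamma)\rceil\le\ell^C$ independent copies of $\hat\alpha$, with $\gamma'=\gamma/(8k)$. Output
\[
\sum_{S\subseteq[k],\ |S|\le(1+\eps/4)z_*k}\ \prod_{i\in S}\hat\alpha_i\prod_{i\notin S}(1-\hat\alpha_i),
\]
averaged over the random choices of blocks. Its mean is within $(1+2\gamma')^k-1\le\gamma/2$ of $\PP(\mathrm{Bin}(k,\alpha)\le(1+\eps/4)z_*k)$. Hoeffding's inequality now gives the claims about the mean. The output is at most $(1+2\cdot3^d)^k$ in absolute value, and it uses $k(b+d)s$ samples.
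\end{proof}

\subsubsection{Completing the proof}

We call a score \emph{feasible} if it is continuous and $m_U(F;\frac25,\frac35)\le m$. We write $m_1$ for $m_1(F;\frac13,\frac23)$.

\paragraph{Moderate populations.} We claim that for every $j\ge3$ some feasible score has
\begin{equation}\label{eq:step}
m_1\ge c\,m\,j^{-20}\min\{U,m^{j-2}\}^{1/j}.
\end{equation}
The fraction of equal pairs among $n$ samples is unbiased for $\|P\|^2$, with variance at most $C(\|P\|^2/n^2+\|P\|^3/n)$. The same holds for $w$, and both squared norms are at least $Q/(2r)$. With $n=\lceil Cj\eps^{-2}\sqrt r\rceil$, both estimates have relative error at most $\eps/4$, except with probability $Q^{-1/2}/(200j)$.

Say that a trial passes if the estimate of $r\|w\|^2$ is at most $1+\eps/2$ and that of $r\|P\|^2$ is at least $1-\eps/2$. Let $I$ indicate that $2j$ independent trials all pass. Then $\E_{P_\sigma}I\ge0.99$, and $\E_PI\le Q^{-j}/(4j)$ if $P$ is not regular. Let $\phi=\hat qI$, with the two factors computed from separate samples. By Lemma~\ref{lem:q}, for all $P$,
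\[
|\E_P\phi|\le1.25,\qquad\E_P\phi^2\le2(C\sqrt r)^{j-2},\qquad m_0\le Cj^{10}\sqrt r .
\]
Choose $r=\lfloor(cj^{-10}\min\{m,U^{1/(j-2)}\})^2\rfloor$ with $c$ small. If $r\ge r_0$, Lemma~\ref{lem:dilute} applies. It gives $m_1\ge cmj^{-10}(\sqrt r)^{(j-2)/j}$, which implies \eqref{eq:step}.

If $r<r_0$, then \eqref{eq:step} only asks for $m_1\ge cm$. In this case take coins of bias $p$, with $k=\lfloor m/100\rfloor$ and $F=1-(1-p)^k$. Each user supplies an unbiased estimate of $F$ with variance at most $1/400$, so $F$ is feasible. Distinguishing $p=0$ from $p=2/k$ takes at least $k/6$ samples.

The case $j=3$ of \eqref{eq:step} is the bound $cm\min\{U,m\}^{1/3}$. Restricting the maximum in \eqref{eq:Gamma} to $j\le j_0=\lceil\log m\rceil+2$ loses a factor of at most $e^2$, since $m^{1-2/j_0}\ge e^{-2}m$. So \eqref{eq:step} also proves the bound $cm\Gamma(m,U)/\log^Cm$ whenever $\log U$ is at most a fixed power of $\log m$.

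\paragraph{Very large populations.} Let $j=\lceil\log m\rceil$, $r_0\le r\le m^3$ and $\gamma=r^{-j}/100$. Let $G_1$ be the statistic of Lemma~\ref{lem:gate} for the law $w$, with $\theta=1/r$. Let $G_2$ be the one for $P$, with $\theta=(1-\eps)/r$. Let $\tilde q$ be the unbiased estimator of $q$ that uses one sample for each argument of $T$, so that $|\tilde q|\le r^{j/2}$. Compute these from separate samples, and put $\phi=\tilde q\,G_1(1-G_2)$.

The mean of $G_1(1-G_2)$ is at least $(1-\gamma)^2$ at $P_\sigma$. Its absolute value is at most $(1+\gamma)^2$ for all $P$, and at most $2\gamma$ if $P$ is not regular. By Lemma~\ref{lem:q} and $Q\le r$, we get $|\E_P\phi|\le1.3$ for all $P$.

Here $\ell\le C\log^6m$. So there is an absolute constant $A$ such that the following holds with $\Lambda=\log^Am$. Whenever $b\ge2$ and $b^3\Lambda\le r$, Lemma~\ref{lem:gate} applies, $\phi$ uses $m_0\le\Lambda\sqrt{r/b}$ samples, and $|\phi|\le e^{b\Lambda}$. By the previous case we may assume that $\log U\ge2\Lambda^2$. Take
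\[
b=\big\lfloor\min\{m,\log U\}/\Lambda^2\big\rfloor,\qquad r=\lfloor bm^2/\Lambda^2\rfloor .
\]
For large $m$ these satisfy $b\ge2$, $\max\{r_0,b^3\Lambda\}\le r\le m^3$, $m_0\le m$, and $\phi^2\le U^{2/\Lambda}\le U/50$. Since $r^{1/j}\le e^3$, Lemma~\ref{lem:dilute} gives a feasible score with
\[
m_1\ge cr\ge c\,m^2\min\{m,\log U\}/\Lambda^4\ge c\,m\,\Gamma(m,U)/\Lambda^4 .
\]
This proves Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Lemma~\ref{lem:ext}}

The $k$th Taylor coefficient of $\varphi$ has norm at most $e^\Lambda2^{-k}$. So the Taylor polynomial $\psi$ of degree $d=\lceil C\Lambda\rceil$ satisfies $\|\varphi^{(i)}-\psi^{(i)}\|\le1$ on $[0,1]$, for $i=0,1,2$. Let $B'=\max_{[0,1]}\|\psi\|$. Markov's polynomial inequality, applied to linear functionals of $\psi$, gives $\|\psi'\|\le2d^2B'$ and $\|\psi''\|\le4d^4B'$ on $[0,1]$. Hence $B'\le B+1+2d^2c_0\Lambda^{-2}B'$. For small $c_0$ this yields $B'\le2(B+1)$, and the lemma follows.\qed

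\section{Conclusion and Future Research}

We determined the largest statistical advantage that a tolerant average audit can have over an individual one. It is of order $U^{1/3}$ while $U\le m$, and follows \eqref{eq:Gamma} afterwards. The exponent arises because interactions of three samples are the first that can carry a large variance under a bounded mean.

Several questions remain. Our reduction is information-theoretic, and we do not know an efficient version. The scores that attain the law are random polynomials, so it would be useful to know which natural classes of scores allow only a logarithmic saving. For $U>m$, polylogarithmic factors separate our bounds, and we have matched the staircase only for a fixed number of sources. Finally, for Markovian feeds our hypothesis counts successors per state. A version stated directly in terms of the trajectory length of an arbitrary audit remains open.

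\end{document}
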